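# Sample Selection Bias Correction with Fewer Observations than Parameters

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Suppose that training data are selected from a population with a probability that is an unknown monotone function of an unknown linear combination of $K$ variables, and that the population law of these variables is available as auxiliary information. Logistic and probit selection, exponential tilting and stratum shift all have this form. Estimating the importance weights takes order $K$ observations in the worst case. We prove that correcting the bias takes only $o(K)$. When the weights are bounded above and below, Empirical Risk Minimization with suitable signed weights is consistent for every fixed ratio $K/n$, however large. The law of the selection variables is arbitrary, and neither sparsity nor an outcome model is assumed. Monotonicity is the exact condition: a Lipschitz selection link can be corrected with $o(K)$ observations in every population if and only if it is monotone. The auxiliary information cannot be dropped, and no bound $K^{1-c}$ holds with one exponent for all accuracies. The main tool is a data-dependent polynomial cutoff, which allows unbiased estimation to be carried through nonlinear iterations whose iterates have only two moments.

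**Keywords:** Sample Selection Bias, Weighted Empirical Risk Minimization, Single-Index Models, Sublinear Sample Complexity.

## 1. Introduction

Let $Z$ have distribution $P$ and let $\ell:\Theta\times\mathcal Z\to[0,1]$ be a loss. We wish to minimize
$$\mathcal R_P(\theta)=\mathbb E_P[\ell(\theta,Z)],$$
but the i.i.d. observations $Z'_1,\dots,Z'_n$ come from another distribution $P'$. Weighted Empirical Risk Minimization (WERM) minimizes
$$\widetilde{\mathcal R}_{w,n}(\theta)=\frac1n\sum_{i=1}^n w_i\,\ell(\theta,Z'_i),\tag{1}$$
ideally with $w_i=\Phi(Z'_i)$, where $\Phi=dP/dP'$.

Vogel, Achab, Clémençon and Tillier (2020) showed that auxiliary information on the target population can replace knowledge of $\Phi$. In their central example the bias acts through $K$ strata of known population frequencies. They estimate $\Phi$, plug it into (1), and obtain a bound that is informative when $n\gg K^4$.

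In applications, selection often depends on many variables, discrete or continuous and strongly dependent. One then describes it by a model with $K$ parameters, typically a logistic one. Any analysis that goes through a consistent estimate of $\Phi$ stops, in the worst case, when $n$ is of order $K$. We ask whether learning has to stop there as well.

**Correcting without estimating.** It does not. For every monotone single-index selection mechanism with bounded weights, and every known law of the selection variables, $o(K)$ observations suffice for any fixed accuracy. The weights we construct may be negative and may be far from $\Phi$. Their errors cancel when they are integrated against the losses.

Section 2 presents the model, treats the idealized case in which $K$ training moments are known exactly, and reviews earlier work. Section 3 states the guarantees and the lower bounds. Section 4 lists what remains open. All proofs are in the Appendix.

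## 2. Single-Index Selection - Recovering the Weights from Exact Moments

Let $S=S(Z)\in\mathbb R^K$ collect the selection variables, and put $S'_i=S(Z'_i)$. The law $\mu$ of $S$ under $P$ is known. It has finite second moments and is otherwise arbitrary. We write $\|\cdot\|$ for the norm of $L^2(\mu)$, and $|\cdot|$ for Euclidean and Hilbert–Schmidt norms.

Fix $B,\lambda\ge1$. Let $\Psi$ be the set of nondecreasing $\lambda$-Lipschitz functions from $\mathbb R$ to $[1/B,B]$. The selection model is
$$\frac{dP'}{dP}=\pi(S),\qquad \pi(s)=\psi(\beta\cdot s),\qquad \psi\in\Psi,\qquad \mathbb E_P(\beta\cdot S)^2\le1,\tag{2}$$
with $\psi$ and $\beta$ both unknown. Thus $\Phi=1/\pi$. Nothing is assumed about the law of $Z$ given $S$.

For some $d\ge1$, the covering numbers of $\mathcal F=\{\ell(\theta,\cdot):\theta\in\Theta\}$ satisfy
$$\sup_Q\mathcal N(\delta,\mathcal F,L^2(Q))\le(e/\delta)^d,\qquad 0<\delta\le1,\tag{3}$$
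the supremum being over probability measures. For classifiers of VC dimension $V\ge1$, one can take $d=O(V)$. Suprema over $\Theta$ are assumed measurable.

**Examples.** Suppose that units are retained with a logistic or probit probability lying in $[c,1-c]$. After rescaling the index, (2) holds with $B$ and $\lambda$ depending only on $c$. Log-linear weights with values in $[1/B,B]$, as used in raking, also satisfy (2). So does stratum shift with frequency ratios in $[1/B,B]$, by taking for $S$ the vector of stratum indicators.

**The idealized case.** Whitening $S$ under $\mu$ gives known features $m(s)\in\mathbb R^K$ such that
$$\int mm^\top d\mu\preceq I,\qquad \beta\cdot s=b\cdot m(s)\quad\mu\text{-a.e. for some }|b|\le1.\tag{4}$$
For a parameter $N\ge\max(K,n)$, define
$$a(s)=\frac{m(s)\,\mathbb I\{|m(s)|^2\le N\}}{\sqrt N},\qquad (\mathcal Hg)(s)=N\,a(s)\cdot\!\int a\,g\,d\mu,\qquad u^*=N\,\mathbb E[a(S'_1)].$$
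Then $|a|\le1$ and $\int aa^\top d\mu\preceq I/N$. The operator $\mathcal H$ is a known self-adjoint contraction of $L^2(\mu)$, and $\mathcal H\pi=a\cdot u^*$.

For a trial link $\psi_0\in\Psi$, set
$$f_0=0,\qquad f_{t+1}=f_t+\lambda^{-1}\big(a\cdot u^*-\mathcal H[\psi_0(f_t)]\big).\tag{5}$$
This is the population form of the GLM-tron iteration of Kakade, Kalai, Kanade and Shamir (2011). The next lemma follows from their argument.

**Lemma 1.** *For every $\gamma>0$ there are $\gamma_0\in(0,1)$, an integer $T$ and a finite set $\Psi_0\subset\Psi$, depending only on $(B,\lambda,\gamma)$, such that $K\le\gamma_0N$ implies*
$$\min_{\psi_0\in\Psi_0,\ t<T}\|\psi_0(f_t)-\pi\|\le\gamma.$$

The only unknown in (5) is $u^*$. Replacing it by a sample mean can perturb $f_1$ by order $\sqrt{K/n}$, which is useless when $n\ll K$.

Polynomials in $u^*$ can be estimated without bias, so one might instead replace $\psi_0$ by a polynomial. For a general $\mu$, however, $\mathcal H$ can map bounded functions to heavy-tailed ones. Only the second moment of $f_t$ is controlled, and a fixed polynomial applied to $f_t$ can have an arbitrarily large error. This is the main difficulty.

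**Related work.** Learning with estimated weights is analysed by Cortes et al. (2008), Vogel et al. (2020), Bertail et al. (2021) and Adil and Błasiok (2025). For logistic selection, Su et al. (2023) obtain root-$n$ estimation of treatment effects when $n\gtrsim K^{3/2}$. For $K$ strata, Zeng et al. (2024) show that the usual estimators are uniformly consistent exactly when $K=o(n)$.

The closest results for nonlinear selection with $n<K$ are those of Celentano and Wainwright (2023) and Chen, Liu and Mukherjee (2024). They use Gaussian or Gaussian-like covariates, together with a linear or generalized linear outcome model. Theorem 1 below needs neither assumption, allows an unknown link, and is uniform over a loss class. Its error bound is much weaker than theirs where their assumptions hold.

Unbiased estimation of polynomials in more than $n$ parameters underlies higher-order influence functions (Robins et al., 2008) and the work of Kong and Valiant (2018), whose logistic result assumes Gaussian covariates. Using a pilot sample to localize a polynomial approximation is standard for functionals that are sums over coordinates (Cai and Low, 2011; Jiao et al., 2015; Wu and Yang, 2016). That device corresponds to the degree-one case of Lemma 3 in the Appendix. Its dimension-free extension to every degree, which makes iteration possible, is to our knowledge new.

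## 3. Weighted Empirical Risk Minimization - Guarantees below the Dimension

### 3.1 Learning in an Arbitrary Population

**Theorem 1.** *Let $A,B,\lambda\ge1$ and $\varepsilon\in(0,1)$. There is a constant $C=C(A,B,\lambda,\varepsilon)$, and a rule computing weights $w\in\mathbb R^n$ from these four numbers, $\mu$ and $S'_1,\dots,S'_n$, with the following property. Under (2) and (3), if $n\ge2$,*
$$n\ge K/A\qquad\text{and}\qquad n\ge C\,d\log n,$$
*then*
$$\mathbb E\sup_{\theta\in\Theta}\big|\widetilde{\mathcal R}_{w,n}(\theta)-\mathcal R_P(\theta)\big|\le\varepsilon.\tag{6}$$
*In particular, any minimizer of (1) has expected excess risk at most $2\varepsilon$.*

The constant does not depend on $K$ or $\mu$, and $A$ is arbitrary. For fixed $d$ and $\varepsilon$, the sample complexity is therefore $o(K)$, uniformly over populations.

One can also let $A\to\infty$ and $\varepsilon\to0$ slowly. For any sequence $d_n=o(n/\log n)$, this gives $\omega_n\to\infty$ such that WERM is uniformly consistent over $K\le n\omega_n$. When $\Theta$ is a singleton, (6) is a guarantee for the population mean of a bounded outcome that is missing at random.

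Theorem 1 follows from Lemma 1 and the next result. It says that the iterates (5) can be simulated inside empirical averages. Let $I_0$ index the last $\lceil n/2\rceil$ observations.

**Proposition 1.** *Fix $A_1\ge1$, $\psi_0\in\Psi$, $t\ge0$, a bounded Lipschitz function $\varphi$ and $\eta>0$. Let $N=A_1n\ge K$ and $F=\varphi(f_t)$. A function $\widehat F$ can be computed from $\mu$ and $(S'_i)_{i\notin I_0}$ such that, for every class satisfying (3),*
$$\mathbb E\sup_\theta\Big|\frac1{|I_0|}\sum_{i\in I_0}\widehat F(S'_i)\ell(\theta,Z'_i)-\mathbb E_{P'}[F(S)\ell(\theta,Z)]\Big|+\mathbb E\Big|\int(\widehat F-F)\,d\mu\Big|\le\eta\tag{7}$$
*whenever $n\ge2$ and $n\ge Cd\log n$. Here $C$ depends only on $B$, $\lambda$ and the fixed quantities.*

The construction represents each $f_t(s)$ by a polynomial in the unknown $u^*$, with coefficients that depend on the data. Before a nonlinearity is applied, it must be switched off at the points $s$ where its polynomial approximation is invalid. Those points are unknown, so the switch must itself be a polynomial in $u^*$. We build it by induction on the degree. We then show that the estimation noise is spread over order $N$ directions, so that it averages out over $s$.

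**Remark 1.** The weights in Theorem 1 are not consistent estimates of $\Phi$, and no such estimates exist when $n=o(K)$. Group $K$ equiprobable strata into pairs, and in each pair assign the values $\pi=1/2$ and $\pi=3/2$ in random order. All but $n$ pairs are unobserved, and the data carry no information on their order.

### 3.2 Learning with Several Stratification Variables

In the setting of raking, the saving is a power of $K$. Suppose that $S$ is the indicator encoding of $\nu$ categorical attributes $S^{(1)},\dots,S^{(\nu)}$, with $K$ levels in total and an arbitrary joint law. Suppose also that the index in (2) is $\sum_j\beta_j(S^{(j)})$ with $|\beta_j|\le1/\nu$. A larger bound on the $\beta_j$ can be absorbed into $\lambda$.

**Theorem 2.** *In this setting there are $c>0$ and $C$, depending only on $(B,\lambda,d,\varepsilon)$, such that weights satisfying (6) can be computed from $\mu$ and the $S'_i$ whenever $n\ge CK^{1-c}$.*

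### 3.3 Limits of Bias Correction

Given a Lipschitz function $\psi:[-1,1]\to(0,1]$, let $\mathcal M_\psi$ be the model
$$\frac{dP'}{dP}=\frac{\psi(\beta\cdot S)}{\mathbb E_P\,\psi(\beta\cdot S)},\qquad|\beta\cdot S|\le1\ \text{ a.s.}$$
The following bounds apply to all learners, even those that know $\psi$.

**Theorem 3.** *Let $Z=(S,Y)$, $Y\in\Theta=\{-1,+1\}$ and $\ell(\theta,Z)=\mathbb I\{Y\ne\theta\}$. The worst-case expected excess risk of any learner is at least:*

*(i) a constant $c_\psi>0$ over $\mathcal M_\psi$, for a suitable known $\mu$, if $\psi$ is not monotone and $K\ge4n+1$;*

*(ii) a constant $c_\psi>0$ over $\mathcal M_\psi$, if $\psi$ is not constant, the learner receives $n'$ independent draws from $\mu$ instead of $\mu$ itself, and $n+n'<K$;*

*(iii) $4^{-D}/8$ under stratum shift with at most $K$ equiprobable strata and $\pi\in[1/2,3/2]$, if $D\ge1$ is an integer and $n\le\lfloor K/(D^2+1)\rfloor^{D/(D+1)}$.*

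By (iii), uniform consistency is impossible when $K\ge n^{1+c}$ for a fixed $c>0$, and the exponent $c$ in Theorem 2 must vanish with $\varepsilon$.

Fix $d\ge1$. Let $n_\psi(K,\varepsilon)$ be the least sample size at which expected excess risk $\varepsilon$ is attainable over $\mathcal M_\psi$, for every known $\mu$ and every class satisfying (3).

**Corollary 1.** *We have $n_\psi(K,\varepsilon)=o(K)$ for every $\varepsilon>0$ if and only if $\psi$ is monotone.*

Indeed, a monotone $\psi$ satisfies (2) after extension by constants, normalization and possibly a change of sign of $\beta$, with $B$ and $\lambda$ depending only on $\psi$. The converse is Theorem 3(i).

## 4. Conclusion

Knowledge of the population law of the selection variables allows a monotone selection bias to be corrected from a sample too small to estimate it. This holds for every population, and it fails without monotonicity or without the auxiliary information.

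Theorem 1 concerns statistical possibility. Its constant comes from nested polynomial approximations and is extremely large, and we do not claim that the procedure is practical. The exact order of $n_\psi(K,\varepsilon)$ at fixed accuracy remains open. In particular, we do not know whether the power saving of Theorem 2 extends to all populations.

## Appendix - Technical Proofs

### Proof of Lemma 1

Let $E=\{|m|^2\le N\}$, so that $\mu(E^c)\le K/N\le\gamma_0$. First run (5) with the true link $\psi$. Then $f_t=(b_t\cdot m)\mathbb I_E$, where
$$b_0=0,\qquad b_{t+1}=b_t+\lambda^{-1}\!\int m\,e_t\,d\mu,\qquad e_t=(\pi-\psi(f_t))\,\mathbb I_E.$$
Since $\psi$ is nondecreasing and $\lambda$-Lipschitz, $(b-b_t)\cdot\int me_t\,d\mu\ge\|e_t\|^2/\lambda$. By (4), $|\int me_t\,d\mu|\le\|e_t\|$. Hence
$$|b_{t+1}-b|^2\le|b_t-b|^2-\|e_t\|^2/\lambda^2.$$
It follows that $\|f_t\|\le2$ for all $t$, and that some $t<T$ satisfies $\|\psi(f_t)-\pi\|\le\lambda/\sqrt T+B\sqrt{\gamma_0}$.

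For $\rho>0$, the Arzelà–Ascoli theorem gives a finite $\Psi_0\subset\Psi$ that approximates every member of $\Psi$ within $\rho$ on $[-1/\rho,1/\rho]$. Let $\psi_0$ approximate $\psi$, and let $f_t^0$ be its iterates. Chebyshev's inequality gives $\|\psi(f_t)-\psi_0(f_t)\|\le3B\rho$. Thus $\Delta_t=\lambda\|f_t-f^0_t\|$ satisfies $\Delta_{t+1}\le2\Delta_t+3B\rho$, and
$$\|\psi(f_t)-\psi_0(f_t^0)\|\le\Delta_t+3B\rho\le3B\rho\,2^t.$$
Choose $T$ large, then $\gamma_0$ and $\rho$ small. ∎

### Proof of Theorem 1

Apply Lemma 1 with $\gamma=\varepsilon/(2B)$, and take $N=An/\gamma_0$. List the functions $\psi_0(f_t)$, for $\psi_0\in\Psi_0$ and $t<T$, as $\pi_1,\dots,\pi_J$. Proposition 1, with $\varphi=\psi_0^2$, $\psi_0$ and $1/\psi_0$, provides estimates of $\pi_j^2$, $\pi_j$ and $1/\pi_j$. Denote the last one by $\widehat\Phi_j$.

By (7), applied with the constant loss $1$, the first two estimates give an estimate of
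$$\int\pi_j^2\,d\mu-2\,\mathbb E_{P'}\pi_j(S)=\|\pi_j-\pi\|^2-\|\pi\|^2$$
with mean absolute error at most $3\eta$. Let $\hat\jmath$ minimize it. Then $\mathbb E\|\pi_{\hat\jmath}-\pi\|^2\le\gamma^2+6J\eta$.

Set $w_i=(n/|I_0|)\,\widehat\Phi_{\hat\jmath}(S'_i)$ for $i\in I_0$, and $w_i=0$ otherwise. Summing (7) over $j$ bounds the left side of (6) by
$$J\eta+\mathbb E\int|\pi/\pi_{\hat\jmath}-1|\,d\mu\le J\eta+B\sqrt{\gamma^2+6J\eta}.$$
This is at most $\varepsilon$ for $\eta$ small enough. ∎

### Proof of Proposition 1

**Batches and constants.** From the observations outside $I_0$, form disjoint batches $i=1,\dots,L$ of sizes $n_i=\lfloor2^{-i-1}n\rfloor$. The number $L$ will be a constant. We may therefore assume $n\ge2^{L+1}$, so that $n_i\ge2^{-i-2}n$. Put
$$U_i=\frac N{n_i}\sum_{l\in\text{batch }i}a(S'_l),\qquad\xi_i=U_i-u^*.$$
The $\xi_i$ are independent and centred. The size of batch $i$ does not depend on $L$, so adding batches never affects earlier choices.

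Constants may depend on $B$, $\lambda$, $A_1$, batch indices, degrees and the parameters of the statement at hand. They never depend on $n$, $K$, the distributions, the coefficients of an input polynomial or the dimension of its range.

**Lemma 2.** *Let $M$ be a linear map from $\mathbb R^K$ to a Hilbert space. Then $\mathbb E|M\xi_i|^2\le B(N/n_i)|M|^2$. If $|M|\le1$, then $\mathbb Ee^{|M\xi_i|}\le C$. Consequently $\mathbb E|M\xi_i|^r\le C_r|M|^r$ for all $M$ and all $r>0$.*

*Proof.* We have $\mathbb E|Ma(S'_1)|^2\le B|M|^2/N$, which gives the first claim.

For independent centred Hilbert-valued $X_l$, the inequality of Pinelis and Sakhanenko (1986) states that
$$\mathbb E\cosh\Big|\sum_lX_l\Big|\le\prod_l\mathbb E\big(e^{|X_l|}-|X_l|\big).$$
When $|M|\le1$, the summands of $M\xi_i$ satisfy $|X_l|\le2N/n_i\le C$ and $\sum_l\mathbb E|X_l|^2\le C$. Conclude with $e^x-x\le1+x^2e^x/2$ for $x\ge0$. ∎

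**Polynomials.** Let $p$ be a polynomial map from $\mathbb R^K$ to a Euclidean space. Define
$$Q_p(u)=\sum_{j\ge0}|\nabla^jp(u)|^2,\qquad[\![p]\!]=Q_p(u^*)^{1/2}.$$
If $p$ is known, then so is the polynomial $Q_p$, although the number $[\![p]\!]$ is not. Note that $[\![p]\!]^2=|p(u^*)|^2+[\![\nabla p]\!]^2$. Also $[\![\partial_vp]\!]=|Mv|$ for a linear map $M$ with $|M|=[\![\nabla p]\!]$, so Lemma 2 applies to $[\![\partial_{\xi_i}p]\!]$.

Each polynomial comes with a deterministic bound $k$ on its degree. For $k\ge1$, define
$$(\Lambda_ip)(u)=p(u)+k^{-1}\nabla p(u)[U_i-u].$$
By Euler's identity, $\Lambda_ip$ has degree at most $k-1$. Differentiation gives
$$\nabla^j\Lambda_ip(u^*)=(1-j/k)\,\nabla^jp(u^*)+k^{-1}\nabla^j\partial_{\xi_i}p(u^*).\tag{8}$$
Hence, with $\zeta=[\![\partial_{\xi_i}p]\!]$,
$$[\![\Lambda_ip]\!]\le[\![p]\!]+\zeta,\qquad[\![p]\!]\le[\![\Lambda_ip]\!]+[\![\nabla p]\!]+\zeta.\tag{9}$$

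Lowering the degree $k$ times with successive fresh batches produces a known constant $\widehat p$. It is linear in $p$ and unbiased for $p(u^*)$. Applying the first inequality of (9) and Lemma 2 repeatedly to $p-p(u^*)$ yields
$$\mathbb E|\widehat p-p(u^*)|^2\le C(N/n)^k[\![\nabla p]\!]^2,\tag{10}$$
where $C$ does not depend on $N/n$.

To follow the effect of batches not yet used, define for $0\le i\le L$
$$[\![p]\!]_i^2=\sum_{I\subset\{i+1,\dots,L\}}\Big[\!\!\Big[\Big(\prod_{l\in I}\partial_{\xi_l}\Big)p\Big]\!\!\Big]^2,$$
where the $\xi_l$ are treated as fixed directions. These norms are nonincreasing in $i$, and $[\![p]\!]_L=[\![p]\!]$. They appear only in the analysis. For every $v\in\mathbb R^K$, the Leibniz rule, the Cauchy–Schwarz inequality and (8) give, pathwise,
$$[\![\langle p,q\rangle]\!]_i\le C[\![p]\!]_i[\![q]\!]_i,\qquad[\![\nabla p]\!]_i\le[\![p]\!]_i,\tag{11}$$
$$[\![\Lambda_ip]\!]_i\le2[\![p]\!]_{i-1},\qquad[\![\partial_v\Lambda_ip]\!]_i\le2[\![\partial_vp]\!]_{i-1}.\tag{12}$$
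If $p$ depends only on batches $1,\dots,i$, then applying Lemma 2 once for each $l\in I$ gives
$$\mathbb E\big([\![p]\!]_i^r\mid\text{batches }1,\dots,i\big)\le C_r[\![p]\!]^r.\tag{13}$$

In the next two lemmas the input $p$ is deterministic. They apply conditionally to inputs that depend on earlier batches. Let $\chi_R$ equal $1$ on $[0,R]$, vanish on $[2R,\infty)$, and be linear in between.

**Lemma 3 (polynomial cutoff).** *Fix integers $k,i,D\ge0$, a number $\eta>0$ and a continuous $h:[0,\infty)\to[0,1]$ with compact support. There are constants $i'\ge i$ and $k'$, and a rule that turns $U_{i+1},\dots,U_{i'}$ and any polynomial map $p$ of degree at most $k$ into a scalar polynomial $q$ of degree at most $k'$, such that, with $\sigma=[\![p]\!]$:*

*(a) $\mathbb E|q(u^*)-h(\sigma)|^2\le\eta(1+\sigma)^{-D}$;*

*(b) $\mathbb P(q\not\equiv0)\le C_r(1+\sigma)^{-r}$ for every $r>0$;*

*(c) for every $L\ge i'$ there is $C$ such that, pathwise and for all $v$,*
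$$[\![q]\!]_{i'}\le C(1+[\![p]\!]_i)^C,\qquad[\![\partial_vq]\!]_{i'}\le C(1+[\![p]\!]_i)^C\,[\![\partial_vp]\!]_i.$$

*Proof.* We use induction on $k$, for all values of the other parameters at once. If $k=0$, then $\sigma=|p|$ is known, and the constant $q=h(\sigma)$ works.

Let $k\ge1$. The maps $p_1=\Lambda_{i+1}p$ and $p_2=\nabla p$ have degree at most $k-1$. Put $\sigma_j=[\![p_j]\!]$ and $\zeta=[\![\partial_{\xi_{i+1}}p]\!]$. By (9),
$$1+\sigma\le(1+\sigma_1)(1+\sigma_2)(1+\zeta).$$
By Lemma 2, $\mathbb E(1+\zeta)^r\le C_r(1+\sigma_2)^r$. Therefore
$$\mathbb E\big[(1+\sigma_1)^{-r}(1+\sigma_2)^{-2r}\big]\le C_r(1+\sigma)^{-r}.\tag{14}$$

We take
$$q=G(Q_p)\,q_1q_2.$$
Here $G$ is a univariate polynomial, and $q_j$ is given by the induction hypothesis for $p_j$ and the function $\chi_R$. The polynomials $q_1$ and $q_2$ use consecutive disjoint groups of batches after batch $i+1$, so they are independent given $U_{i+1}$. With $H=\chi_R(\sigma_1)\chi_R(\sigma_2)$,
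$$q(u^*)-h(\sigma)=h(\sigma)(H-1)+\big(G(\sigma^2)-h(\sigma)\big)H+G(\sigma^2)\big(q_1(u^*)q_2(u^*)-H\big).$$
We choose the parameters in order, so that each term has second moment at most $\eta(1+\sigma)^{-D}/9$.

*Choice of $R$.* Let $h$ be supported in $[0,R_0]$. The first term vanishes unless $\sigma\le R_0$. In that case $\sigma_2\le R_0$ and $\sigma_1\le R_0+\zeta$. For $R>R_0$, its second moment is thus at most $\mathbb P(\zeta>R-R_0)$. By Lemma 2, this is below $\eta(1+R_0)^{-D}/9$ for large $R$.

*Choice of $G$.* If $H\ne0$, then $\sigma_2\le2R$ and, by (9), $\zeta\ge\sigma-4R$. Lemma 2 gives $\mathbb P(H\neq0)\le Ce^{-\sigma/(2R)}$.

Bernstein's weighted approximation theorem (see Lubinsky, 2007) states that, for any $c>0$, every compactly supported continuous function on $\mathbb R$ is a limit of polynomials in the norm $\sup_xe^{-c|x|}|\cdot|$. Apply it to $h(|x|)$ and take even parts. For any $\delta>0$ we obtain $G$ with $|G(x^2)-h(x)|\le\delta e^{x/(8R)}$ for all $x\ge0$. The second term then has second moment at most $C\delta^2e^{-\sigma/(4R)}$, which suffices for small $\delta$.

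*Choice of $q_1$ and $q_2$.* Take an integer $r\ge1$ with $G(x^2)^2\le C(1+x)^{r-D}$ for $x\ge0$. Use the induction hypothesis with exponent $2r$ and tolerance $\eta'\le1$. Expand $q_1(u^*)q_2(u^*)-H$ in the differences $q_j(u^*)-\chi_R(\sigma_j)$. Conditional independence and the bound $\chi_R(x)^2\le(1+2R)^{2r}(1+x)^{-2r}$ give
$$\mathbb E\big[|q_1(u^*)q_2(u^*)-H|^2\mid U_{i+1}\big]\le9\eta'(1+2R)^{2r}(1+\sigma_1)^{-2r}(1+\sigma_2)^{-2r}.$$
By (14), the third term has second moment at most $C\eta'(1+\sigma)^{-D}$, where $C$ does not depend on $\eta'$. Taking $\eta'$ small proves (a).

If $q\not\equiv0$, then $q_1\not\equiv0$ and $q_2\not\equiv0$. Part (b) therefore follows from the induction hypothesis, conditional independence and (14).

For (c), (11) gives $[\![Q_p]\!]_{i'}\le C[\![p]\!]_i^2$ and $[\![\partial_vQ_p]\!]_{i'}\le C[\![p]\!]_i[\![\partial_vp]\!]_i$. By the induction hypothesis, (11) and (12), both $q_1$ and $q_2$ obey bounds of the form (c) in terms of $p$. By (11), such bounds are preserved under sums and products. ∎

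**Lemma 4 (composition).** *Fix $k$, $i$, $\eta>0$ and a bounded Lipschitz function $\varphi$. There are constants $i'$ and $k'$, and a rule that turns $U_{i+1},\dots,U_{i'}$ and any scalar polynomial $p$ of degree at most $k$ into a polynomial $q$ of degree at most $k'$, such that*
$$\mathbb E|q(u^*)-\varphi(p(u^*))|^2\le\eta\,(1+[\![\nabla p]\!]^2).\tag{15}$$
*Moreover, for every $L\ge i'$ there is a random variable $W\ge0$ with $\mathbb EW^8\le C$ such that, for all $v$,*
$$[\![q]\!]_{i'}\le W,\qquad[\![\partial_vq]\!]_{i'}\le W[\![\partial_vp]\!]_i.\tag{16}$$

*Proof.* Compute $\widehat p$ from batches $i+1,\dots,i+k$. Put $\bar p=p-\widehat p$ and $\sigma=[\![\bar p]\!]$. By (10), $\mathbb E\sigma^2\le C_0[\![\nabla p]\!]^2$. Choose $R$ with $C_0\|\varphi\|_\infty^2/R^2\le\eta/9$.

Let $G_y$ be the Bernstein polynomial of $x\mapsto\varphi(y+x)$ on $[-2R,2R]$, of a degree that makes the uniform error at most $\sqrt\eta/3$. Its degree and coefficients are bounded uniformly in $y$. So $G_y(x)^2\le C_1(1+|x|)^D$ for constants $C_1$ and $D$.

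Apply Lemma 3 to $\bar p$ with later batches, $h=\chi_R$, exponent $D$ and tolerance $\eta/(9C_1)$. Call the result $q_0$, and set $q=G_{\widehat p}(\bar p)\,q_0$. At $u^*$,
$$q-\varphi(p)=G_{\widehat p}(\bar p)\big(q_0-\chi_R(\sigma)\big)+\big(G_{\widehat p}(\bar p)-\varphi(p)\big)\chi_R(\sigma)+\varphi(p)\big(\chi_R(\sigma)-1\big).$$
Since $|\bar p(u^*)|\le\sigma$, the three terms have second moments at most $\eta/9$, $\eta/9$ and $\eta[\![\nabla p]\!]^2/9$. This proves (15).

By (11) and Lemma 3(c), (16) holds with
$$W=C\,\mathbb I\{q_0\not\equiv0\}\,(1+[\![\bar p]\!]_{i+k})^C.$$
Condition on batches $1,\dots,i+k$. By (13), each moment of the last factor grows at most polynomially in $\sigma$. By Lemma 3(b), the probability that $q_0\not\equiv0$ decays faster than any power of $1+\sigma$. The Cauchy–Schwarz inequality gives $\mathbb EW^8\le C$. ∎

**Regular fields.** A *field at stage $i$* is a measurable family $p=(p_s)_{s\in\mathbb R^K}$ of scalar polynomials of bounded degree, computed from $\mu$ and batches $1,\dots,i$. We write $p(u^*)$ for the function $s\mapsto p_s(u^*)$. Define a positive semidefinite matrix $\Gamma_p$ by
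$$v^\top\Gamma_pv=\int[\![\partial_vp_s]\!]_i^2\,d\mu(s).$$
For $\Gamma\succeq0$, let
$$\tau_R(\Gamma)=\operatorname{tr}(\Gamma-RI/N)_+=\max_{0\preceq\Pi\preceq I}\operatorname{tr}\big[\Pi(\Gamma-RI/N)\big].$$
The second formula shows that $\tau_R$ is nondecreasing in $\Gamma$, and that for $c>0$
$$\tau_{cR}(c\Gamma)=c\,\tau_R(\Gamma),\qquad\tau_{R+R'}(\Gamma+\Gamma')\le\tau_R(\Gamma)+\tau_{R'}(\Gamma').$$

A rule producing a field is *regular* if the following hold uniformly over instances:

1. $\mathbb E\int[\![p_s]\!]^2\,d\mu\le C$.
2. For all $L\ge i$ and $\delta>0$, there is a constant $R$ with $\mathbb E\tau_R(\Gamma_p)\le\delta$.

A regular field remains regular at later stages, because $[\![\cdot]\!]_i$ is nonincreasing in $i$.

**Lemma 5.** *For every $\eta>0$ there is a regular field $q$ with $\mathbb E\|q(u^*)-\varphi(f_t)\|\le\eta$.*

*Proof.* The field $a(s)\cdot u$ is regular, since $\int[\![a(s)\cdot u]\!]^2d\mu\le B^2+1$ and its matrix is $\int aa^\top d\mu\preceq I/N$. Fixed linear combinations of regular fields are regular, since $\Gamma_{p+q}\preceq2\Gamma_p+2\Gamma_q$.

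The operator $\mathcal H$ acts on fields coefficient by coefficient. It commutes with derivatives in $u$ and contracts $L^2(\mu)$. It therefore increases neither $\int[\![p_s]\!]^2d\mu$ nor $\Gamma_p$, and it preserves regularity.

Now let $p$ be regular, and obtain $q_s$ from $p_s$ by Lemma 4, using the same batches for every $s$. By (15) and property 1, $\mathbb E\|q(u^*)-\varphi(p(u^*))\|$ can be made arbitrarily small. Property 1 for $q$ follows from (16) with $L=i'$.

For property 2, fix $L$ and $x>0$. By (16), $\Gamma_q\preceq x^2\Gamma_p+\Gamma'$, where
$$v^\top\Gamma'v=\int\mathbb I\{W_s>x\}\,W_s^2\,[\![\partial_vp_s]\!]_i^2\,d\mu.$$
The Cauchy–Schwarz inequality, (13) and property 1 give
$$\mathbb E\operatorname{tr}\Gamma'\le x^{-2}\,\mathbb E\int W_s^4\,[\![\nabla p_s]\!]_i^2\,d\mu\le C/x^2.$$
Hence $\mathbb E\tau_{x^2R}(\Gamma_q)\le x^2\,\mathbb E\tau_R(\Gamma_p)+C/x^2$. Choosing first $x$ and then $R$ shows that $q$ is regular.

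Finally, start from the zero field and follow (5). Replace $p$ by $p+\lambda^{-1}(a\cdot u-\mathcal Hq)$, where $q(u^*)$ approximates $\psi_0(p(u^*))$ as above. Each step at most doubles the expected $L^2(\mu)$ error and adds an arbitrarily small amount. After $t$ steps, apply Lemma 4 once more with $\varphi$. ∎

**Lemma 6.** *Let $q$ be a regular field at stage $i$, of degree at most $k$. Compute $\widehat q(s)=\widehat{q_s}$ from batches $i+1,\dots,i+k$. Then $\mathbb E\|\widehat q\|^2\le C$.*

*Let $\mathcal G$ lie in the ball of radius $B$ of $L^2(\mu)$, and suppose that for every $x\in(0,1]$ it has a $Bx$-net in that ball of size at most $(e/x)^d$. Then, for every $\eta>0$,*
$$\mathbb E\sup_{g\in\mathcal G}\Big|\int\big(\widehat q-q(u^*)\big)g\,d\mu\Big|\le\eta+C_\eta\sqrt{\frac{d\log n}{n}}.$$

*Proof.* The first claim follows from (10) and property 1.

Take $L=i+k$, and let $q^{(j)}$ be the field after $j$ lowerings. By (8),
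$$\widehat q-q(u^*)=\sum_{j=1}^kM_j\xi_{i+j},\qquad(M_jv)(s)=\frac{\partial_vq^{(j-1)}_s(u^*)}{k-j+1}.$$
The operator $M_j:\mathbb R^K\to L^2(\mu)$ is independent of batch $i+j$. By (12), $M_j^*M_j\preceq4^k\Gamma_q$. It suffices to treat one term, which we write $M\xi_l$.

Given $\delta\in(0,1)$, choose $R\ge1$ with $\mathbb E\tau_R(M^*M)\le\delta^2$. Write $M=M'+M''$, where $M'$ keeps the singular values whose square exceeds $2R/N$. Then
$$|M'|^2\le2\tau_R(M^*M),\qquad\|M''\|_{\rm op}^2\le2R/N,\qquad|M''|^2\le2R,$$
the last because $K\le N$. By Lemma 2, $M'\xi_l$ contributes at most $C\delta$. For $M''\xi_l$, replacing $\mathcal G$ by a net of radius $B\delta/\sqrt R$ also costs at most $C\delta$. Neither constant depends on $\delta$ or $R$.

For $g$ in the net, $\langle M''\xi_l,g\rangle$ is the centred average over batch $l$ of $h_g=N\,a\cdot(M'')^*g$. Let $\widehat\Sigma$ be the average of $aa^\top$ over that batch. The empirical second moment of $h_g$ is at most $2RB^2N\|\widehat\Sigma\|_{\rm op}$.

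For independent $K\times K$ matrices $0\preceq X_j\preceq I$, the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1) states that
$$\mathbb E\Big\|\sum_jX_j\Big\|_{\rm op}\le(e-1)\Big\|\sum_j\mathbb EX_j\Big\|_{\rm op}+\log K.$$
It gives $N\,\mathbb E\|\widehat\Sigma\|_{\rm op}\le2B+(N/n_l)\log K\le C\log n$. Symmetrization and the sub-Gaussian maximal inequality now bound the expected maximum over the net by
$$C\sqrt{R\,d\log(e\sqrt R/\delta)\,\log n\,/\,n}.$$
Taking $\delta$ small completes the proof. ∎

**End of the proof of Proposition 1.** Take $q$ from Lemma 5 with a small tolerance, and put $\widehat F=\widehat q$.

Given the batches, the class $\{\widehat F(S)\ell(\theta,\cdot)\}$ has envelope $|\widehat F(S)|$ and satisfies (3) relative to that envelope. The uniform entropy inequality (van der Vaart and Wellner, 1996, Theorem 2.14.1) bounds the expected uniform deviation of its averages over $I_0$ by $C\|\widehat F\|\sqrt{d/n}$.

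The conditional means of these averages are $\int\widehat Fg_\theta\,d\mu$, where $g_\theta(s)=\pi(s)\,\mathbb E_P[\ell(\theta,Z)\mid S=s]$. The targets in (7) are $\int Fg_\theta\,d\mu$. Conditional expectation contracts $L^2$, so Lemma 6 applies to $\{g_\theta\}$. It also applies to $\{1\}$. Finally,
$$\Big|\int\big(q(u^*)-F\big)g\,d\mu\Big|\le B\,\|q(u^*)-F\|$$
for all these $g$. Choosing the tolerances small, and then $C$ large, gives (7). ∎

### Proof of Theorem 2

Let $p_{jl}=P(S^{(j)}=l)$, and discard levels of probability zero. Use the features $m_{jl}=\mathbb I\{S^{(j)}=l\}/\sqrt{\nu p_{jl}}$. They satisfy (4), by the Cauchy–Schwarz inequality and because $|b|^2=\nu\sum_j\mathbb E_P\beta_j(S^{(j)})^2\le1$. Moreover $\int|m(s)\cdot m(s')|\,d\mu(s')=1$, so $\mathcal H$ contracts the supremum norm.

Take $N=\max(n,K/\gamma_0)$ and $\kappa=N/n$. In this proof, constants do not depend on $\kappa$. By the proof of Theorem 1, it suffices to establish (7).

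We have $\|f_t\|_\infty\le TB$ for $t\le T$. Replace $\psi_0$ and $\varphi$ by fixed polynomials that approximate them closely enough on $[-TB-1,TB+1]$. Then (5) yields a deterministic field $q$, of constant degree $k$, with $\|q(u^*)-F\|_\infty$ as small as we wish.

We claim that every field $p$ arising in this computation satisfies
$$\sup_s[\![p_s]\!]\le C,\qquad\Big[\!\!\Big[\nabla\!\int p_s\,g(s)\,d\mu\Big]\!\!\Big]^2\le\frac{C\|g\|^2}N\quad\text{for all }g\in L^2(\mu).$$
Both bounds hold for constants and for $a\cdot u$. They are preserved by sums. They are preserved by $\mathcal H$, by the kernel bound above and self-adjointness. For a product $p\bar p$, the first bound follows from (11). For the second, each Leibniz term has a derivative of order $j\ge1$ on one factor, say $p$. Applying the bound for $p$ to each coordinate of the other factor gives
$$\Big|\int g\,\nabla^jp_s(u^*)\otimes\nabla^{j'}\bar p_s(u^*)\,d\mu\Big|^2\le\frac CN\int g^2\,|\nabla^{j'}\bar p_s(u^*)|^2\,d\mu\le\frac{C\|g\|^2}N.$$
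This proves the claim.

By (10) and linearity, $\mathbb E\|\widehat q\|^2\le C\kappa^k$ and $\operatorname{Var}\big(\int\widehat q\,g\,d\mu\big)\le C\kappa^k\|g\|^2/N$. Cover $\{g_\theta\}$ at radius $B\delta\kappa^{-k/2}$, and bound the maximum over the net by the square root of the sum of the variances. Treat the averages over $I_0$ as in the proof of Proposition 1. The stochastic error in (7) is then at most
$$C\delta+C_\delta\,\kappa^{C'}/\sqrt n,\qquad C'=k(d+2)/4.$$
Choose $\delta$ small. The second term is small once $n\ge CK^{1-c}$, with $c=1/(2C'+1)$ and $C$ large. ∎

### Proof of Theorem 3

In each case we build two priors, indexed by a sign, under which $\mathbb E_PY$ takes opposite values of modulus $\Delta$. Choosing the wrong $\theta$ costs $\Delta$. If the two marginal laws of the data are within total variation $1/2$, every learner therefore has worst-case expected excess risk at least $\Delta/4$.

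Parts (i) and (ii) share a construction. Suppose that $\pi=1+\alpha\chi$, where $\chi=\chi(S)$ is a uniform sign under $\mu$ and $0<|\alpha|<1$. Put $c=1-|\alpha|$ and
$$\mathbb E[Y\mid S]=\pm\frac{c\chi}{1+\alpha\chi}.$$
Then $\Delta=|\alpha|/(1+|\alpha|)$. Let $P_0$ be the product of $\mu$ and the uniform law on labels. The density of $P'$ with respect to $P_0$ is $1+\chi(\alpha\pm cy)$.

**(i)** Since $\psi$ is continuous and not monotone, some set $\{\psi>x\}$ or $\{\psi<x\}$ has a component $(t_-,t_+)$ with both endpoints at level $x$. Its midpoint $t_0$ satisfies $\psi(t_-)=\psi(t_+)\ne\psi(t_0)$.

Let $M=2n$. Take $S=(1,\epsilon e_I,\epsilon'e_J)\in\mathbb R^{2M+1}$, padded with zeros, where $I,J$ are uniform on $\{1,\dots,M\}$ and $\epsilon,\epsilon'$ are uniform signs, all independent. Draw $\sigma,\tau$ uniformly from $\{\pm1\}^M$, and let the index be
$$t_0+(t_+-t_-)(\epsilon\sigma_I+\epsilon'\tau_J)/4.$$
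Then $\pi=1+\alpha\chi$, with $\chi=\epsilon\epsilon'\sigma_I\tau_J$ and $\alpha\neq0$ depending only on $\psi$.

We use the second-moment argument familiar from sparse block models (Mossel et al., 2015). Let $(\sigma',\tau')$ be an independent copy of $(\sigma,\tau)$. Under either prior, the likelihood ratio of the data against $P_0^{\otimes n}$ has second moment
$$\mathbb E\Big(1+(\alpha^2+c^2)\frac{\langle\sigma,\sigma'\rangle\langle\tau,\tau'\rangle}{M^2}\Big)^n\le\mathbb E\exp\Big(\frac{n^2\langle\sigma,\sigma'\rangle^2}{2M^3}\Big)\le\Big(1-\frac{n^2}{M^2}\Big)^{-1/2}=\frac2{\sqrt3}.$$
Here we used $\alpha^2+c^2\le1$ and, twice, the sub-Gaussian bound for sums of signs. Each marginal law is thus within total variation $\frac12(2/\sqrt3-1)^{1/2}<1/4$ of $P_0^{\otimes n}$.

**(ii)** Choose $t_{-1},t_{1}$ with $\psi(t_{-1})\ne\psi(t_1)$. Under $P$, let $\chi$ be a uniform sign and let $G\sim\mathcal N(0,I_{K-1})$ be independent of it. Set
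$$S=(G,\ t_\chi+v\cdot G),\qquad\beta=(-v,1),$$
with prior $v\sim\mathcal N(0,\rho^2I)$. The index is $t_\chi$, so $\pi=1+\alpha\chi$ with $\alpha\ne0$.

For both signs, the observed labels are uniform and independent of the vectors $G$. Let $\mathbf G$ be the matrix whose rows are the $n+n'$ observed vectors $G$. It has full row rank almost surely. Given $\mathbf G$, the labels and the signs $\chi$, the last coordinates of the observations are Gaussian with bounded mean and covariance $\rho^2\mathbf G\mathbf G^\top$. As $\rho\to\infty$, the total variation between this law and its centred version tends to zero. By dominated convergence, so does the distance between the two marginal laws of the data.

**(iii)** We match moments, as in Raskhodnikova et al. (2009) and Wu and Yang (2016). Form $M=\lfloor K/(D^2+1)\rfloor$ blocks of strata, and index the strata in each block by the roots of unity $z$ of order $D^2+1$. Give each block an independent uniform root $\phi$, and set
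$$\pi=1-\tfrac12\operatorname{Re}(z\phi),\qquad\pi\,\mathbb E[Y\mid S]=\pm\tfrac12\operatorname{Re}\big((z\phi)^D\big).$$
Every block has training probability $1/M$. For $|z|=1$,
$$\frac1{1-\frac12\operatorname{Re}z}=\frac2{\sqrt3}\sum_{j\in\mathbb Z}(2-\sqrt3)^{|j|}z^j.$$
All coefficients are positive, so $\Delta\ge(2-\sqrt3)^D/\sqrt3\ge4^{-D}/2$.

Consider a block containing at most $D$ observations $(z_l,y_l)$. Their joint density with respect to the uniform law is
$$\mathbb E_\phi\prod_l\Big(1-\tfrac12\operatorname{Re}(z_l\phi)\pm\tfrac12y_l\operatorname{Re}\big((z_l\phi)^D\big)\Big).$$
Expand it in powers of $\phi$. A term depends on the sign only if it contains an odd number of label factors. Its exponent is then an odd multiple of $D$ plus an integer of modulus at most $D-1$. This exponent is nonzero and has modulus at most $D^2$, so the term averages to zero.

The two marginal laws therefore agree on the event that no block contains more than $D$ observations. The complement has probability at most
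$$M\binom n{D+1}M^{-D-1}\le\frac{n^{D+1}}{(D+1)!\,M^D}\le\frac12.\qquad∎$$
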